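# The Halfspace Depth of the Simplicial Median: Tight Bounds in the Plane

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Burr, Rafalin and Souvaine [6] bounded simplicial depth in terms of halfspace depth, and used their bounds to exclude the outer halfspace levels from the search for a simplicial median. We determine how many levels can be excluded. Consider $n$ points in general position in the plane, with maximum halfspace depth $n/2-b$. The halfspace depth $n/2-a$ of any simplicial median satisfies $a^3\le \frac32nb^2-6b^3+O(n^2)$, as follows from an argument of Boros and Füredi. Our main result is a construction that attains this bound for every possible maximum depth below $n/2$. In particular, the least possible halfspace depth of a simplicial median is $\frac12(1-9^{-1/3})n+O(1)\approx0.2596n$. The construction also shows that the Boros–Füredi bound on the number of triangles sharing a point is tight, up to $O(n^2)$, at each of these maximum depths.

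## 1 Introduction

Each notion of data depth comes with its own multivariate median, the point where that depth is largest. Two of the best known are the medians of *halfspace depth* [11] and of *simplicial depth* [7]. This paper asks how far from the center, as measured by halfspace depth, a simplicial median can lie.

Throughout, $\mathcal S$ is a set of $n\ge3$ *data points* in $\mathbb R^2$ in general position, meaning that no three are collinear. A *triangle* has three data points as its vertices. A *generic position* is a point of the plane that lies on no line through two data points. All constants hidden in $O(\cdot)$ are absolute.

### 1.1 Depth Background

**Definition 1. Halfspace depth (Tukey [11]):** $HD(y)$ is the least number of data points in a closed halfplane containing $y$. A point maximizing $HD$ over $\mathbb R^2$ is a *halfspace median*. We write
$$h=\max_y HD(y),\qquad b=\frac n2-h .$$

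The centerpoint theorem [9] gives $h\ge n/3$, and general position gives $h\le\lceil n/2\rceil$.

**Definition 2. Simplicial depth (Liu [7]):** $SD(y)$ is the number of triangles containing $y$. A point maximizing $SD$ over $\mathbb R^2$ is a *simplicial median*.

We omit the usual normalizing factor $\binom n3^{-1}$. A triangle with $y$ on its boundary has weight $1$ in Liu's definition and weight $\frac12$ in the revised definition of [6]. All our results hold for both.

Boros and Füredi [3] proved that some point lies in at least $n^3/27-O(n^2)$ triangles, and Bukh [4] gave a simpler proof. Bukh, Matoušek and Nivasch [5] showed that the constant $1/27$ is optimal, correcting the example in [3].

Burr *et al.* [6] proved that a generic position of halfspace depth $k$ lies in at least $\frac12nk^2-\frac23k^3-O(n^2)$ triangles and in at most
$$U(k)=\frac{n^3}{24}-\frac13\Big(\frac n2-k\Big)^3$$
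triangles, and that both bounds are tight up to lower order terms. Bounds of this type in higher dimensions are due to Wagner [12] and Afshani *et al.* [1]; see also [5]. The examples showing that such bounds are tight control the depth of one chosen point. To learn about a median, one must control the depth of all the other points as well.

### 1.2 The Problem of Excluding Halfspace Levels

Aloupis *et al.* [2] compute a simplicial median by traversing the arrangement of segments between data points. Burr *et al.* [6, Section 4] shorten this traversal. They exclude halfspace level $k$ whenever $U(k)$ is less than a simplicial depth that is known to occur. From the value of $h$ alone, they obtain the cutoffs in the second row of Table 1. For $h=n/3$ this leaves about $3n/20$ levels.

Could the cutoff be much higher? Must a simplicial median, for instance, be nearly a centerpoint? We show that the best cutoff depending only on $n$ and $h<n/2$ is
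$$\frac n2-\Big(\frac32nb^2-6b^3+O(n^2)\Big)^{1/3}.$$

| $h/n$ | $1/3$ | $0.35$ | $0.40$ | $0.45$ |
|---|---|---|---|---|
| Cutoff from the bounds of [6] | $0.181$ | $0.200$ | $0.265$ | $0.348$ |
| Optimal cutoff (Theorem 2) | $0.260$ | $0.262$ | $0.292$ | $0.356$ |

Table 1: Guaranteed halfspace depth of a simplicial median, as a rounded fraction of $n$, for large $n$.

The validity of this cutoff follows by combining the arguments of [3] and [6], as explained in Section 3. The argument of [3] produces a point of simplicial depth at least $L(h)-O(n^2)$, where
$$L(h)=\frac{n^3}{24}-\frac{nb^2}{2}+2b^3 .$$

The new contribution is the matching construction in Section 4. For all $1\le k\le h$ with $n/3\le h<n/2$, it gives one data set that is extremal for both arguments. A position of halfspace depth $k$ attains $U(k)$, while no point of larger halfspace depth exceeds $L(h)$, up to lower order terms. To our knowledge, even the tightness of $L(h)$ alone was known only at the two ends of the range, $h\approx n/3$ [5] and $h\approx n/2$. Section 5 derives the consequences for the median.

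## 2 Sign Words

Both depths can be read from the sequence in which a rotating line meets the data. This encoding is standard; see [10] and the references in [8].

**Definition 3. Words and levels:** A *word* is a sequence $\omega=\omega_1\cdots\omega_n$ of letters $\pm1$, written $+$ and $-$. Its *walk* is given by
$$u_0=-\tfrac12\sum_j\omega_j,\qquad u_i=u_{i-1}+\omega_i,$$
so that $u_n=-u_0$. The *level* of the $i$th letter is
$$v_i=\frac{u_{i-1}+u_i}{2}=\frac12\Big(\sum_{j<i}\omega_j-\sum_{j>i}\omega_j\Big),\tag{1}$$
and we put $Q(\omega)=\sum_i v_i^2$. A *run* is a maximal block of equal consecutive letters. Exponents denote repetition, and the exponent $*$ denotes any number of repetitions, possibly zero.

**Definition 4. Word of a position:** Let $y$ be a generic position. Take a directed line through $y$ that misses $\mathcal S$, and rotate it counterclockwise about $y$ through the angle $\pi$. Record $-$ when its front ray meets a data point and $+$ when its rear ray does.

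After $i$ data points have been met, exactly $n/2+u_i$ data points lie to the left of the line.

### 2.1 Properties of Sign Words

**Lemma 1.** If $\omega$ is a word of the generic position $y$, then
$$HD(y)=\frac n2-\max_i|u_i|,\qquad SD(y)=\frac{n^3-n}{24}-\frac12Q(\omega).$$

*Proof.* The first formula is immediate. The second is a symmetric form of the count in [10]. The line through $y$ and the $i$th point has $\frac{n-1}2\pm v_i$ data points on its two sides. A triangle missing $y$ has exactly two vertices $p$ for which the other two vertices lie on the same side of the line $yp$. A triangle containing $y$ has no such vertex. Hence
$$2\left(\binom n3-SD(y)\right)=\sum_i\left(\binom{\frac{n-1}2+v_i}{2}+\binom{\frac{n-1}2-v_i}{2}\right)=\frac{n(n-1)(n-3)}4+Q(\omega).$$
Rearranging gives the claim. $\square$

**Lemma 2.** Let $y\in\mathbb R^2$. Every generic position $y'$ sufficiently close to $y$ satisfies $|SD(y)-SD(y')|\le n^2/2$ and $|HD(y)-HD(y')|\le2$.

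*Proof.* Only triangles with $y$ on their boundary can contribute differently to the two simplicial depths. If $y$ is a data point, there are $\binom{n-1}2$ of them. Otherwise the data segments through $y$ have pairwise disjoint endpoints, so there are at most $\frac n2(n-2)$. The second claim holds because every sufficiently narrow strip contains at most two data points. $\square$

We will use the following estimate twice. Let $0\le b\le n$, and let $v$ range over an arithmetic progression of difference $1$ from $-b+O(1)$ to $b+O(1)$. Comparison with an integral gives
$$\sum_v(b^2-v^2)=\frac43b^3+O(n^2).\tag{2}$$

**Definition 5. Simple words:** A word is *$b$-simple* if one can erase some letters whose levels satisfy $|v_i|\ge b-1$ so that at most four runs remain. Levels here always refer to the word before any erasure.

**Lemma 3.** Let $0\le b\le n/2$, and let $\omega^\circ$ be a $b$-simple word of length $n$. Suppose that a word $\omega$ of length $n$ agrees with $\omega^\circ$ after at most three letters are deleted from each. Then
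$$Q(\omega)\ge nb^2-4b^3-O(n^2).$$

*Proof.* By (1), deleting a letter changes every other level by $\frac12$, and so changes $Q$ by $O(n^2)$. It therefore suffices to treat $\omega=\omega^\circ$.

Suppose that four runs remain after the erasure. Take the prefix of $\omega$ that ends with the last letter of the first run, negate it, and move it to the end of the word. By (1), this preserves the absolute value of every level. It also merges the first run with the fourth. We may thus assume that at most three runs remain.

Cut $\omega$ into at most three consecutive pieces so that, within each piece, all unerased letters have the same sign. Successive crossings of one level by the walk have opposite signs. Hence, within a piece, the letters with $|v_i|<b-1$ have distinct levels. By (2), these letters contribute at most $\frac43b^3+O(n^2)$ per piece to $\sum_i(b^2-v_i^2)$. Every other letter contributes at most $2b$. Thus $nb^2-Q(\omega)\le4b^3+O(n^2)$. $\square$

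## 3 Bounds for Every Data Set

The arguments of this section are not new. Proposition 1 is the upper bound of [6]. Proposition 2 follows the argument of Boros and Füredi [3], with the dependence on $h$ kept explicit. We include proofs in order to have both statements in the form needed later.

**Proposition 1.** Every $y\in\mathbb R^2$ satisfies $SD(y)\le U(HD(y))+O(n^2)$.

*Proof.* By Lemma 2 we may assume that $y$ is generic. Put $a=n/2-HD(y)$, and start the rotation at a line for which $u_0=a$. The walk ends at $-a$, so all the levels $a-\frac12,a-\frac32,\dots,-a+\frac12$ occur. Hence $Q\ge\frac23a^3-\frac16a$, and Lemma 1 applies. $\square$

**Proposition 2.** Some halfspace median $c$ satisfies $SD(c)\ge L(h)-O(n^2)$.

*Proof.* For a unit vector $\nu$, let $\kappa_j(\nu)$ be the $j$th largest of the numbers $\langle p,\nu\rangle$, $p\in\mathcal S$. It is continuous in $\nu$. We have $HD(y)\ge j$ if and only if $\langle y,\nu\rangle\le\kappa_j(\nu)$ for all $\nu$. Thus the set $K$ of halfspace medians is compact, and the continuous function
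$$\psi(y)=\max_\nu\big(\langle y,\nu\rangle-\kappa_{h+1}(\nu)\big)$$
is positive everywhere. Let $c$ minimize $\psi$ on $K$. Let $N$ be the nonempty compact set of unit vectors with $\langle c,\nu\rangle\ge\kappa_{h+1}(\nu)$. For $\nu\in N$, the open halfplane $\{z:\langle z-c,\nu\rangle>0\}$ contains at most $h$ data points.

We claim that $0\in\operatorname{conv}N$. Otherwise there is a vector $d$ with $\langle d,\nu\rangle<0$ for all $\nu$ in an open neighborhood of $N$. Outside this neighborhood, $\langle c,\nu\rangle-\kappa_{h+1}(\nu)$ is bounded above by a negative constant. Since $\kappa_{h+1}\le\kappa_h$, a small move of $c$ in direction $d$ stays in $K$ and decreases $\psi$. This is a contradiction.

Let $c'$ be a generic position sufficiently close to $c$. By Lemmas 1 and 2, its walk satisfies $|u_i|\le b+2$. If $b\le3$, then $Q=O(n)$ and the result follows from the same lemmas.

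If $b>3$, then $N$ contains no antipodal pair, since such a pair would give $n\le2h+2$. So $0$ is interior to the convex hull of three vectors $\nu_1,\nu_2,\nu_3\in N$, listed counterclockwise. Perturb these vectors slightly so that the lines through $c'$ normal to them miss $\mathcal S$. Each of the three corresponding halfplanes at $c'$ contains at most $h+2$ data points.

During a half-turn, the left normal of the rotating line passes through $\nu_1,-\nu_3,\nu_2,-\nu_1$ in this order. At these moments the walk is alternately at most $-b+2$ and at least $b-2$. It therefore crosses the interval between these values three times. All terms of $\sum_i((b+2)^2-v_i^2)$ are nonnegative, so (2) shows that this sum is at least $4b^3-O(n^2)$. Hence $Q\le nb^2-4b^3+O(n^2)$, and Lemmas 1 and 2 complete the proof. $\square$

## 4 The Construction

Fix integers $n,h,k$ with $n/3\le h<n/2$ and $1\le k\le h$, and put $b=n/2-h$.

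We place part of the data very close to the vertical axis, with at most $k$ further points on either side. This confines all points of halfspace depth greater than $k$ to a thin rectangle. Inside the rectangle, rapidly increasing coordinates make every word $b$-simple, apart from three letters. The points on the left retain enough freedom to be placed almost opposite to other data points, as seen from a position $x$ outside the rectangle. This makes $x$ deep.

The use of rapidly increasing coordinates, with a few borderline points discarded, comes from [3, 5]. Opposite pairs are used to fix the depth of a single position in [5, 6].

### 4.1 The Data Set

Define the nonnegative integers
$$t=n-2h=2b,\qquad m=\min(t,k),\qquad w=k-m,\qquad q=t-m,\qquad r=h-t-w .$$
Here $r=h-\max(t,k)\ge0$ because $n\le3h$. Note that $t,m\ge1$ and
$$wq=0.\tag{3}$$
Let $\varepsilon>0$ be sufficiently small in terms of $n$. We use coordinates $(X,Y)$, and put $o=(0,0)$ and $x=(-1,0)$.

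**Axis points:** Consider the word
$$\sigma=(-)^t\,(+-)^r\,(+)^t\,(-)^q$$
of length $M=2t+2r+q$. For $1\le i\le M$ let
$$z_i=\sigma_i\cdot\big(\varepsilon^{M+2-i},\,-(M+1-i)\big).$$
We call $z_i$ *north* if $\sigma_i=-1$ and *south* if $\sigma_i=+1$. There are $t+r=h-w$ south points.

**East points:** Put $e_j=16^{\,j-w-1}$ for $0\le j\le w$. For $1\le j\le w$ let $E_j=(1,e_j)$.

**West points:** So far we have $M+w=n-k$ points. List them by increasing slope as seen from $x$. The south points come first, with slopes at most $-\frac12$. Next come $E_1,\dots,E_w$, with slopes $e_j/2$. The north points come last, with slopes at least $1$. All these slopes are distinct.

Put $g=\lceil n/2\rceil-k$. For $1\le i\le k$, let $\bar\rho_i$ be the slope of the $(g+i)$th point in the list. Define
$$s_i=e_0\operatorname{sign}\bar\rho_i\quad(1\le i\le m),\qquad s_{m+j}=2e_j\quad(1\le j\le w).$$

We check that $0<s_i/\bar\rho_i\le\frac14$ for all $i$. For $i\le m$, this holds because every slope in the list has absolute value at least $8e_0$. For $i=m+j$, we have
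$$g+m+j=\lceil n/2\rceil-w+j>(h-w)+j .$$
So the $(g+i)$th point comes after $E_j$ in the list, and its slope is at least $8e_j$.

Choose $\rho_i$ slightly smaller than $\bar\rho_i$, so that it exceeds all earlier slopes in the list and $0<s_i/\rho_i<\frac12$. The west point $W_i$ is the intersection of the lines
$$Y=s_iX\qquad\text{and}\qquad Y=\rho_i(X+1).$$
Its first coordinate is $-1/(1-s_i/\rho_i)$, which lies in $(-2,-1)$.

**Lemma 4.** After a sufficiently small perturbation, these $n$ points form a set $\mathcal S(n,h,k)$ in general position, for which $o$ and $x$ are generic and the following properties hold.

- **G1.** West points lie in $(-2,-1)\times(-\frac12,\frac12)$, and east points lie in $(\frac12,2)\times(-\frac12,\frac12)$.
- **G2.** Throughout $|X|\le\varepsilon$, the height of the segment $W_iE_j$ lies in $(e_j/4,\,2e_j)$ if $i<m+j$, and is negative if $i\ge m+j$.
- **G3.** The point $z_i=(X_i,Y_i)$ satisfies $\frac12<\sigma_iX_i/\varepsilon^{M+2-i}<2$ and $|Y_i+\sigma_i(M+1-i)|<\frac16$.
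- **G4.** The word of $x$, starting from the downward vertical, is $(-)^g(+-)^k(-)^{g'}$, where $g'=\lfloor n/2\rfloor-k$.

*Proof.* Each property follows from finitely many strict inequalities, so it suffices to check these before the perturbation. G1 and G3 are clear, as $|s_i|\le\frac18$.

For G4, the rotating line meets the points in order of slope from $x$. West points give $+$ and all other points give $-$. The claim follows from the choice of the $\rho_i$.

For G2, the segment $W_iE_j$ meets the vertical axis at height $\lambda(e_j-s_i)$ for some $\lambda\in(\frac12,1)$. If $i<m+j$, then $|s_i|\le e_j/8$, so this height lies in $(\frac7{16}e_j,\frac98e_j)$. If $i\ge m+j$, then $s_i\ge2e_j$, so the height is less than $-e_j/2$. The slope of the segment has absolute value less than $1$, and we may assume $\varepsilon<e_0\le e_j/16$. This gives G2. $\square$

### 4.2 Positions Near the Vertical Axis

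Let $R=[-\varepsilon,\varepsilon]\times[-n,n]$, and fix a generic position $y=(\xi,\eta)\in R$. Start the rotation about $y$ with a line directed to the right whose slope lies between $-6n$ and $-5n$.

An axis point $z_i$ is *inner* if $|X_i|\le|\xi|$, and *outer* otherwise. By G3, the inner points form an initial segment of $z_1,\dots,z_M$.

An axis point is *flipped* if $Y_i$ lies strictly between $0$ and $\eta$. Let $f$ be the number of flipped points. In the order of their indices, they are the last $f$ north points if $\eta>0$, and the last $f$ south points if $\eta\le0$. The *letter* of $z_i$ is $-\sigma_i$ if it is flipped, and $\sigma_i$ otherwise.

**Lemma 5.** The word of $y$ agrees, after at most three letters are deleted from each, with a word $\omega^\circ=A\,F\,I\,T$ of length $n$ of the following form.

1. $A$ has $k$ plus signs and $w$ minus signs. If $\eta\le0$, its $j$th minus sign is preceded by at least $m+j-1$ plus signs, and if $\eta\le-\frac12$, then $A=(+)^k(-)^w$. If $\eta>0$, then
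$$A=(-)^\ell(+)^{m+\ell}(-+)^{w-\ell},\qquad\text{where }\ell=\#\{1\le j\le w: e_j/4\le\eta\}.$$
2. $F$ consists of the letters of the flipped outer points.
3. $I$ consists of the letters of the inner points, arranged in at most two runs.
4. $T$ consists of the letters of the unflipped outer points, in order of index.

For $y=o$, the word is exactly $(+)^m(-+)^w\sigma$.

*Proof.* Call the following points *exceptional*:

- an axis point with $|Y_i-\eta|<\frac13$;
- an axis point with $\varepsilon^{1/3}\le|\xi/X_i|\le\varepsilon^{-1/3}$;
- an east point $E_j$ with $e_j/4\le\eta\le2e_j$.

There is at most one of each kind. Indeed, the heights $Y_i$ differ by more than $\frac23$, we have $|X_{i+1}/X_i|>1/(4\varepsilon)$, and $e_{j+1}=16e_j$. The deleted letters will be those of the exceptional points.

By G1, the lines from $y$ to the west and east points have slopes in $(-5n,5n)$. A line from $y$ to a nonexceptional axis point is vertical or has slope of absolute value at least $1/(6\varepsilon)>6n$. So the west and east points are met first, with signs $+$ and $-$ respectively.

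The point $W_i$ is met before $E_j$ exactly when $y$ lies below the segment $W_iE_j$. Suppose $\eta\le0$. By G2, each $E_j$ is preceded by at least $m+j-1$ west points. Among the first $j$ east points to be met, one has index at least $j$, which gives the stated property of $A$. The claim for $\eta\le-\frac12$ follows from G1.

Suppose $\eta>0$. By G2, a nonexceptional $E_j$ with $j\le\ell$ precedes all west points. An $E_j$ with $j>\ell$ is preceded by exactly $m+j-1$ of them. This gives the stated word $A$.

The nonexceptional axis points are met next, in increasing order of
$$\varphi_i=\frac{\xi-X_i}{Y_i-\eta}.$$
The recorded sign is $-$ for a point above $y$ and $+$ for a point below $y$, so it is the letter defined above. For these points $\frac13\le|Y_i-\eta|\le2n$.

For an outer point we have $|\xi|<\varepsilon^{1/3}|X_i|$. Hence
$$|X_i|/(4n)\le|\varphi_i|\le6|X_i|,$$
and $\varphi_i$ is negative exactly when the point is flipped. For an inner point we have $|X_i|<\varepsilon^{1/3}|\xi|$. Hence $|\varphi_i|\le6|\xi|$, and inner points with opposite letters have values $\varphi_i$ of opposite signs.

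For small $\varepsilon$, it follows that $|\varphi_i|$ increases with $i$ among the outer points, and is larger for every outer point than for every inner point. This gives the order $F\,I\,T$.

For $y=o$, no point is exceptional, inner or flipped, and G2 gives $A=(+)^m(-+)^w$. $\square$

**Lemma 6.** The word $\omega^\circ$ of Lemma 5 is $b$-simple.

*Proof.* *Case 1: some flipped point is inner.* Then $|\eta|>\frac12$. If $\eta>0$, all outer north points are flipped, so $F$ and $T$ contain only plus signs, and
$$\omega^\circ=(-)^w(+)^*\,I\,(+)^* .$$
If $\eta<0$, all outer south points are flipped, and
$$\omega^\circ=(+)^k(-)^*\,I\,(-)^* .$$
Since $I$ has at most two runs, each of these words has at most four.

*Case 2: every flipped point is outer.* Then $F=(+)^f$ if $\eta>0$, and $F=(-)^f$ if $\eta\le0$. The letters of $A$ sum to $m$ and those of $\sigma$ sum to $-q$, with $m+q=2b$. So the walk of $\omega^\circ$ takes the following values.

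| | at the start | after $A$ | after $AF$ |
|---|---|---|---|
| $\eta>0$ | $q-b-f$ | $b-f$ | $b$ |
| $\eta\le0$ | $q-b+f$ | $b+f$ | $b$ |

Consider first $IT$. Let $\sigma'$ be obtained from $\sigma$ by deleting its last $f$ minus signs if $\eta>0$, or its last $f$ plus signs if $\eta\le0$. In both cases we can write
$$\sigma'=(-)^{t'}(+-)^{r'}(+)^{*}(-)^{q'},$$
where $t'=t$ if $r'>0$, and $q'\le q$ if $\eta>0$. The word $IT$ arises from $\sigma'$ by rearranging a prefix into at most two runs. This rearrangement does not change the walk after that prefix.

The walk enters $IT$ at $b$, and $t=2b$. Therefore the letters of $T$ that come from $(+-)^{r'}$ have level $-b+\frac12$. Erase them. What remains of $IT$ has the form
$$(+)^*(-)^*(+)^*(-)^{q''}\qquad\text{with }q''\le q'.\tag{4}$$
Indeed, if the prefix lies within $(-)^{t'}$, then $(-)^{t'}(+)^*(-)^{q'}$ remains. Otherwise, the at most two runs of $I$ are followed by $(+)^*(-)^{q''}$.

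Consider now $AF$. If $\eta\le0$, then just after the $j$th minus sign of $A$ the walk is at least
$$(q-b+f)+(m+j-1)-j\ge b-1 .$$
The letters of $F$ have levels greater than $b$. So we may erase all minus signs of $AF$. The remaining plus signs, followed by (4), form at most four runs.

If $\eta>0$ and $\ell<w$, then $\eta<\frac12$ and so $f=0$. The letters of the factor $(-+)^{w-\ell}$ then have level $b-\frac12$, and we erase them. Thus, for every $\eta>0$, the word $AF$ reduces to $(-)^\ell(+)^*$, and $\omega^\circ$ reduces to
$$(-)^\ell(+)^*(-)^*(+)^*(-)^{q''}\qquad\text{with }\ell\le w,\quad q''\le q .$$
By (3), the first or the last of these five blocks is empty. $\square$

### 4.3 Depths in the Construction

**Theorem 1.** Let $n,h,k$ be integers with $n/3\le h<n/2$ and $1\le k\le h$. The $n$-point set $\mathcal S(n,h,k)$, which is in general position, has the following properties.

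(a) Its maximum halfspace depth is exactly $h$.

(b) $HD(x)=k$ and $SD(x)=U(k)+O(n)$.

(c) Every $y\in\mathbb R^2$ with $HD(y)>k$ satisfies $SD(y)\le L(h)+O(n^2)$.

*Proof.* (a) By Lemma 5, the word of $o$ is
$$(+)^m(-+)^w(-)^t(+-)^r(+)^t(-)^q .$$
Its walk starts at $q-b$ and stays in $[-b,b]$. After the blocks $(+)^m$, $(-)^t$ and $(+)^t$ it takes the values $b$, $-b$ and $b$. Hence $HD(o)=h$.

Let $\theta_1<\theta_2<\theta_3<\theta_1+\pi$ be directions of the rotating line at these three moments, chosen so that the line misses $\mathcal S$. Take the closed halfplanes to the right of the first line, to the left of the second, and to the right of the third. Each contains exactly $h$ data points. The first and third miss only the wedge of directions $(\theta_3,\theta_1+\pi)$, which lies in the second. So the three halfplanes cover the plane, and no point has halfspace depth greater than $h$.

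(b) Put $a=n/2-k$. By G4, the walk of $x$ descends from $a$ to $-a$, interrupted by $2k$ letters with $|v_i|\le\frac12$. During the interruption it alternates between $0$ and $1$ if $n$ is even, and between $-\frac12$ and $\frac12$ if $n$ is odd. Since $k<n/2$, we get $\max|u_i|=a$ and $Q=\frac23a^3+O(n)$. Now apply Lemma 1.

(c) A point to the left of $R$ lies in a halfplane whose only data points are west points. A point to the right of $R$ lies in a halfplane whose only data points are east points. A point above or below $R$ lies in a halfplane with no data points. As $w\le k$, every $y$ with $HD(y)>k$ belongs to $R$.

For generic $y\in R$, Lemmas 3, 5 and 6 give $Q\ge nb^2-4b^3-O(n^2)$. By Lemma 1, $SD(y)\le L(h)+O(n^2)$. Lemma 2 extends this bound to all of $R$. $\square$

**Corollary 1.** For integers $n/3\le h<n/2$, the minimum of $\max_ySD(y)$ over all $n$-point sets in general position with maximum halfspace depth $h$ is $L(h)+O(n^2)$.

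*Proof.* The lower bound is Proposition 2. For the upper bound take $\mathcal S(n,h,1)$. Points with $HD\le1$ have $SD=O(n^2)$ by Proposition 1, and Theorem 1(c) covers all other points. $\square$

## 5 The Median and the Effect on Existing Algorithms

### 5.1 The Halfspace Depth of the Simplicial Median

Put $\Phi=\frac32nb^2-6b^3$. As $b$ increases from $0$ to $n/6$, $\Phi$ increases from $0$ to $n^3/72$. By the definitions of $U$ and $L$,
$$U(k)-L(h)=\frac13\left(\Phi-\Big(\frac n2-k\Big)^3\right).\tag{5}$$

**Theorem 2.**

(a) If $n$ points in general position in the plane have maximum halfspace depth $h=n/2-b$, then every simplicial median $y$ satisfies
$$\Big(\frac n2-HD(y)\Big)^3\le\frac32nb^2-6b^3+O(n^2).$$

(b) For all integers $n,h$ with $n/3\le h<n/2$, there is such a set in which every simplicial median $y$ satisfies
$$\Big(\frac n2-HD(y)\Big)^3=\frac32nb^2-6b^3+O(n^2).$$

*Proof.* Propositions 1 and 2 give $U(HD(y))\ge L(h)-O(n^2)$. By (5), this is (a).

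For (b), Theorem 1 and (5) provide an absolute constant $C>0$ with the following property. If $1\le k\le h$ and
$$\Big(\frac n2-k\Big)^3\le\Phi-Cn^2,\tag{6}$$
then in $\mathcal S(n,h,k)$ the position $x$ has strictly larger simplicial depth than every point with $HD>k$. All simplicial medians of that set therefore have $HD\le k$.

Suppose that some $k\in\{1,\dots,h\}$ satisfies (6), and take the least one. Then $k-1$ violates (6). This is true even when $k=1$, because $\Phi\le n^3/72$. Hence $(n/2-k)^3\ge\Phi-O(n^2)$, and the same bound holds for $(n/2-HD(y))^3$ at every simplicial median $y$.

If no such $k$ exists, then $b^3>\Phi-Cn^2$. In that case every point $y$ satisfies $(n/2-HD(y))^3\ge b^3>\Phi-Cn^2$ with respect to $\mathcal S(n,h,h)$.

In both cases, (a) supplies the reverse inequality. $\square$

**Corollary 2.** The least halfspace depth of a simplicial median, over all $n$-point planar sets in general position, is
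$$\frac{1-9^{-1/3}}2\,n+O(1)=(0.2596\ldots)\,n+O(1).$$

*Proof.* Since $-\frac12\le b\le n/6$, we have $\Phi\le n^3/72+O(n)$. For $h=\lceil n/3\rceil$ we have $\Phi=n^3/72+O(n^2)$. Apply Theorem 2 and take cube roots, noting that $72^{-1/3}=\frac12\,9^{-1/3}$. $\square$

Thus all simplicial medians of a data set can fall short of being centerpoints by more than $0.07n$, for large $n$. Theorem 2 also describes nearly symmetric data. If the halfspace median has depth $(\frac12-\beta)n$, with $\beta>0$ fixed and small and $n$ large, then the halfspace depth of the simplicial median can be as low as about $\big(\frac12-(\frac32)^{1/3}\beta^{2/3}\big)n$.

### 5.2 The Number of Levels to Search

Theorem 2(a) allows the search of [6] to be restricted to the halfspace levels between $n/2-(\Phi+O(n^2))^{1/3}$ and $h$. For $h=n/3$, this leaves about $0.074n$ levels in place of about $3n/20$. The worst case over all $h$ is $(\gamma+o(1))n$ levels, where
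$$\gamma=\max_{0\le\beta\le1/6}\left(\Big(\tfrac32\beta^2-6\beta^3\Big)^{1/3}-\beta\right)=0.1082\ldots,$$
with the maximum at $\beta\approx0.0942$. By Theorem 2(b), no cutoff depending only on $n$ and $h$ can improve these constants. A higher cutoff would exclude every simplicial median of some data set.

### 5.3 Searching Only the Deepest Level

One might instead examine only the halfspace medians and accept an approximate answer. The construction determines the worst-case loss, which is asymptotically $\frac1{49}$ of all triangles.

**Corollary 3.** Every $n$-point planar set in general position has a halfspace median $c$ with
$$SD(c)\ge\max_ySD(y)-\frac1{49}\binom n3-O(n^2).$$
The constant $\frac1{49}$ cannot be decreased.

*Proof.* The function $U$ is increasing. By Propositions 1 and 2, the loss is therefore at most
$$U(h)-L(h)+O(n^2)=\tfrac12nb^2-\tfrac73b^3+O(n^2).$$
For $b\ge0$ the cubic is largest at $b=n/7$, where it equals $n^3/294=\frac1{49}\binom n3+O(n^2)$. For $b=-\frac12$ it is $O(n)$.

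For sharpness, let $n$ be large, put $h=\lceil5n/14\rceil$, and take $\mathcal S(n,h,h-1)$. By Theorem 1, every halfspace median has $SD\le L(h)+O(n^2)$, while $SD(x)\ge U(h)-O(n^2)$. $\square$

## 6 Open Problems

### 6.1 Lower Order Terms

When $b$ is at least a fixed positive multiple of $n$, Theorem 2 determines the optimal cutoff up to an additive constant. When $b=O(\sqrt n)$, the error term is as large as the main term, and the theorem shows only that the cutoff is $n/2-O(n^{2/3})$. In this range the answer may depend on the weight given to triangles that contain the query point on their boundary.

### 6.2 Higher Dimensions

Our analysis depends on the circular order of the data around a position. We do not know the constant that corresponds to $\frac12(1-9^{-1/3})$ in $\mathbb R^3$, or whether one data set can again be extremal for both of the underlying bounds.

## 7 Summary

We constructed planar data sets in general position that are extremal both for the upper bound of Burr, Rafalin and Souvaine and for the lower bound of Boros and Füredi, at every maximum halfspace depth from $n/3$ up to, but excluding, $n/2$. Up to lower order terms, these sets determine how shallow a simplicial median can be, how many halfspace levels can be excluded on the basis of the maximum depth, and how much simplicial depth can be lost by searching only among the halfspace medians.
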